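\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\att}{att}

\title{Gradient Descent Converges to Saddles\\ on an Open Set of Learning Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that randomly initialized gradient descent, applied to a parallel transformer block with $\tanh$ activation and weight decay, can converge to a saddle point with probability arbitrarily close to one. The loss is analytic and coercive, the step size may be arbitrarily small, and the failure survives every small perturbation of the data. The proof exhibits a slow manifold on which any prescribed quartic form can be made to drive the iterates.
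\end{abstract}

\section{Introduction}

Lee, Simchowitz, Jordan and Recht \cite{lsjr} proved that gradient descent from a random start almost never converges to a strict saddle, that is, a critical point at which the Hessian has a negative eigenvalue. To deduce convergence to a minimizer, one must assume that there are no other saddles. The assumption matters, since the saddle of $x^3$ attracts an interval.

The usual defense is that such points are accidents. By Sard's theorem, almost every linear perturbation of a smooth function has only nondegenerate critical points. In a learning problem, however, what is random is the data, and data perturb the loss only in restricted ways. The last section of \cite{lsjr} suggests that the assumption can nevertheless be verified for random functions arising in learning, and that their saddles may be isolated up to symmetry. It singles out quartic forms, with their vanishing Hessians and slow manifolds, as the hard case. This paper shows that the hard case occurs stably in a neural network, and that it can capture nearly every run.

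Specifically, let $F_\theta$ be a transformer block whose attention and multilayer perceptron (MLP) branches run in parallel, followed by mean pooling. We study
\begin{equation}\label{eq:gd}
\theta^{k+1}=\theta^k-\alpha\nabla f(\theta^k),\qquad
f(\theta)=\tfrac12\,\E_{(X,y)\sim P}\norm{F_\theta(X)-y}^2+\tfrac\lambda2\norm\theta^2,
\end{equation}
where $P$ is an empirical or a population distribution. Our main result is the following.
\begin{quote}
Fix the size of a block with $\tanh$ activation, an initial distribution with a density, and $\epsilon>0$. There is an open set of data distributions $P$ and decay coefficients $\lambda$ on which, for every sufficiently small step size, gradient descent converges to a saddle point with probability at least $1-\epsilon$. The loss at this saddle is at least $1/\epsilon$ times the minimum.
\end{quote}
Thus analyticity, weight decay, random data, random initialization and short steps do not, even together, imply convergence to minimizers. We also show that every quartic form occurs stably as the term that decides local optimality, and that the saddles need not be isolated up to symmetry. Convergence to saddles with positive probability holds for every nonlinear analytic activation with $\sigma(0)=0$ and $\sigma'(0)=1$.

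\subsection{Related work}

Avoidance of strict saddles has been extended to non-isolated critical points \cite{pp}, to other first-order methods \cite{lppsjr}, and to varying step sizes and a modified line search \cite{mb1,mb2}. Du et al.\ \cite{du} showed that escape can take exponential time. These results concern strict saddles. Ours have positive semidefinite Hessians, and the iterates converge to them. For $\tanh$ they even pass the third-order optimality test of Anandkumar and Ge \cite{ag}.

Without regularization, deep networks are known to have non-strict saddles or other degenerate critical points \cite{kawaguchi,amg,cooper}, and redundant units produce lines of critical points \cite{fa}. The work closest to ours suggests that regularization or generic data remove such degeneracies. Chen, Jiang and Wang \cite{cjw} prove that regularized deep matrix factorization has only minimizers and strict saddles, except at explicit values of the regularization parameters. Benning and Dereich \cite{bd} prove that for shallow $\tanh$ and sigmoid networks with a random target, critical points without redundant units are almost surely nondegenerate. Bottman, Cooper and Lerario \cite{bcl} obtain nondegeneracy for any smooth network when each parameter has its own generic decay coefficient. They observe that rotational symmetry prevents this for linear networks with ordinary weight decay, and conjecture nondegeneracy for nonlinear feedforward networks. Our network is not a plain feedforward network, so we do not refute that conjecture. We show that no statement of this kind holds for all smooth architectures, even if its conclusion is weakened to almost sure convergence to minimizers. We know of no earlier published example of an analytic network with weight decay whose saddles attract a set of positive measure for an open set of data.

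Several of our ingredients are known. Weight decay on a product of two matrices acts as a nuclear norm penalty, and so fixes the leading singular values of the gradient at a minimizer \cite{rfp}; see \cite{kavo} for attention layers. Our analysis of the linearized loss uses the rank-deficiency argument associated with \cite{bm}. Reduction to a slow drift along a manifold of minimizers is classical \cite{fenichel}; see \cite{lwa} for learning problems. Separating the norm of a small unit from its direction appears in \cite{mbg}. Null modes created by a symmetry that holds only to leading order are known in physics as pseudo-Goldstone modes \cite{weinberg}, and forced degeneracies of a related kind occur in over-fitted Gaussian mixtures \cite{hn}.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model and states the two results we take from the literature. Section~\ref{sec:intuition} explains why a quartic saddle can attract and why data cannot remove it. Section~\ref{sec:main} contains the main theorem, its proof and its consequences. Section~\ref{sec:conclusion} discusses the scope of the result and some open questions.

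\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean or Frobenius. The activation $\sigma:\R\to\R$ is real analytic, with
\begin{equation}\label{eq:sigma}
\sigma(z)=z+c_pz^p+O(z^{p+1}),\qquad p\ge2,\quad c_p\ne0.
\end{equation}
For $\tanh$ we have $p=3$. An input is a sequence $X=(x_1,\dots,x_T)$ of $T\ge1$ tokens in $\R^d$, with mean $\bar x$. A label is a vector $y\in\R^d$.

The network has $N=m+\ell$ units, each with parameters $\theta_j=(a_j,w_j)\in\R^d\times\R^d$. The first $m$ are MLP units. The other $\ell$ are \emph{value channels}, divided among attention heads in any way. For these, $w_j$ is a row of a value matrix and $a_j$ is the matching column of the output matrix. If the head containing channel $j$ has query and key matrices $Q$ and $K$, then $\att^j_{tt'}(X)$ is the softmax over $t'$ of a fixed multiple of $\ip{Qx_t}{Kx_{t'}}$. The output is
\begin{equation}\label{eq:model}
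F_\theta(X)=\frac1T\sum_{t=1}^T\Big[x_t+\sum_{j\le m}a_j\,\sigma(\ip{w_j}{x_t})+\sum_{j>m}a_j\sum_{t'=1}^T\att^j_{tt'}(X)\ip{w_j}{x_{t'}}\Big].
\end{equation}
This is the parallel arrangement of branches used in \cite{palm,vit}, without biases or normalization. For $T=1$ it is a residual network with one hidden layer of linear and nonlinear units.

We write $\theta=(\Theta,\omega)$, where $\Theta\in\R^{2d\times N}$ has columns $\theta_j$ and $\omega$ collects all query and key matrices. A \emph{problem} is a pair $(P,\lambda)$, with $P$ compactly supported and $\lambda>0$. Its loss \eqref{eq:gd} is analytic and coercive.

\begin{definition}
A critical point is a \emph{saddle} if it is neither a local minimizer nor a local maximizer.
\end{definition}

\begin{definition}\label{def:open}
Let $(P_0,\lambda_0)$ be a problem, and let $\mathcal B$ be a compact set whose interior contains the support of $P_0$. An \emph{open set of problems} is an open neighborhood of $(P_0,\lambda_0)$ among the problems supported in $\mathcal B$, with the weak topology on distributions.
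\end{definition}

Empirical measures of independent samples converge weakly, almost surely. An open set of problems therefore almost surely contains all sufficiently large samples drawn from any one of its members. For every large $n$, it also contains a nonempty open set of datasets in $(\R^{dT}\times\R^d)^n$.

\begin{theorem}[{\cite[Theorem 2]{lppsjr}}]\label{thm:avoid}
Let $g$ be a $C^1$ map from an open subset of Euclidean space to itself, with invertible Jacobian everywhere. The points whose orbits converge to a fixed point at which the Jacobian has an eigenvalue of modulus greater than $1$ form a null set.
\end{theorem}

\begin{theorem}[{\L}ojasiewicz; see \cite{ama}]\label{thm:loj}
Let $f$ be analytic. Every bounded trajectory of its gradient flow converges to a critical point. So does every bounded gradient descent sequence with $f(\theta^{k+1})\le f(\theta^k)-\frac\alpha2\|\nabla f(\theta^k)\|^2$.
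\end{theorem}

\section{Intuition}\label{sec:intuition}

Consider first the quartic form
\begin{equation}\label{eq:quartic}
q_0(\xi,z)=\tfrac14z^4+\tfrac32\xi^2z^2-\tfrac14\xi^4 .
\end{equation}
The origin is a saddle, since $q_0$ is positive on one axis and negative on the other. In terms of the slope $u=\xi/z$, the gradient flow is
\[
\dot z=-z^3(1+3u^2),\qquad \dot u=-2z^2u(1-2u^2).
\]
So the whole cone $|u|<1/\sqrt2$ flows into the saddle. The reason is that $q_0$, restricted to the unit circle, has a local minimum with a positive value. This example is fragile: adding a generic quadratic form turns the origin into a minimizer or a strict saddle.

The network \eqref{eq:model} prevents that quadratic form from appearing. Suppose weight decay has driven $\omega$ to zero, so that attention is uniform. A value channel then contributes $a_j\ip{w_j}{\bar x}$ to the output. To leading order, a small MLP unit contributes the same expression. Consequently there is a single symmetric matrix $H$, determined by the residuals, such that
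\[
\nabla_{\theta_j}f=H\theta_j\quad(j>m),\qquad\qquad \nabla_{\theta_j}f=H\theta_j+O(\norm{\theta_j}^p)\quad(j\le m).
\]
At a critical point, the value channels lie in the kernel of $H$. If they span a plane, then the Hessian block of each vanishing MLP unit, which is $H$, vanishes on that plane. When the data change, the value channels adjust and the plane moves, but it remains in the kernel. On this plane a $\tanh$ unit feels a quartic form, which the labels can set equal to \eqref{eq:quartic}. Perturbing the data only perturbs the coefficients of the form, and its attracting cone persists.

It remains to bring a random initial point into the cone. When the inputs are small, the network is nearly linear, and training has three phases. First, the iterates quickly approach the minimizers of a linear network, which form a Stiefel manifold. Next, they drift slowly along this manifold while the value channels take over the work of the MLP units. Finally, the MLP units shrink to zero inside the cone. By giving the linear solution a small singular value in the escape direction, we make it unlikely that any unit begins the slow phase outside the cone.

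\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\sigma=\tanh$, let $d,m,\ell\ge2$ and $T\ge1$, let $\nu$ be an absolutely continuous distribution for $\theta^0$, and let $\epsilon>0$. There are an open set of problems and $\bar\alpha>0$ such that, for each of these problems and each $\alpha\in(0,\bar\alpha]$, the following holds with probability at least $1-\epsilon$. The iterates \eqref{eq:gd} converge to a point $\theta^*$, and
\begin{enumerate}
\item $\theta^*$ is a saddle, and $f(\theta)\ge f(\theta^*)-O(\norm{\theta-\theta^*}^4)$ near $\theta^*$;
\item $\min f\le\epsilon f(\theta^*)$;
\item each MLP unit satisfies $\|\theta^k_j\|\asymp k^{-1/2}$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The open set depends on the size of the network, on $\nu$ and on $\epsilon$, but not on the step size. By the comment after Definition~\ref{def:open}, neither adding small bounded noise to the data nor collecting more of it removes the failure.
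\end{remark}

We now set up the proof, for a general activation \eqref{eq:sigma} and $m\ge1$.

\paragraph{Rescaling.}
Replacing $y$ by $y-\bar x$ is a linear change of coordinates on the data, so we delete the term $x_t$ from \eqref{eq:model}. Fix $\kappa>0$. Gradient descent with data $(\kappa X,\kappa y)$, decay $\kappa^2\lambda$ and step $\alpha/\kappa^2$ has the same iterates as gradient descent with step $\alpha$ on
\[
f(\theta)=\tfrac12\E\norm{\kappa^{-1}F_\theta(\kappa X)-y}^2+\tfrac\lambda2\norm\theta^2 .
\]
From now on $f$ denotes this function, which is $\kappa^{-2}$ times the original loss. It suffices to find an open set of problems for one value of $\kappa$. Put $\mu=\kappa^{p-1}$, and split $f=\phi+\psi$, where
\[
\phi(\theta)=\tfrac12\E\norm{M\bar x-y}^2+\tfrac\lambda2\norm\theta^2,\qquad M=\sum_{j\le N}a_jw_j^\top .
\]
The linearized loss $\phi$ is invariant under $\Theta\mapsto\Theta U$ for $U\in O(N)$. Its gradient is
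\[
\nabla_\omega\phi=\lambda\omega,\qquad\nabla_\Theta\phi=H(M)\Theta,\qquad
H(M)=\begin{bmatrix}\lambda I&-R\\-R^\top&\lambda I\end{bmatrix},\quad R=\E\,(y-M\bar x)\bar x^\top .
\]

\paragraph{The reference problem.}
Fix $1\le r\le\min(d,\ell)$, a diagonal $r\times r$ matrix $S$ with diagonal entries in $(0,1]$, and a form $q_0$ of degree $p+1$ on $\R^r$. We identify $\R^r$ with the first $r$ coordinates of $\R^d$ and pad matrices with zeros. Let the $dT$ coordinates of $X$ be independent and uniform on the grid $\{\pm1,\dots,\pm p\}$, scaled so that $\E\,\bar x\bar x^\top=I$. Choose $y$ as a function of $X$ such that $\E\,y\bar x^\top=S+I_r$ and
\[
q(a,w):=c_p\,\E\Big[\ip{S\bar x-y}{a}\,\frac1T\sum_t\ip{w}{x_t}^p\Big]=\frac{\ip{a}{\nabla q_0(w)}}{p+1}.
\]
These conditions prescribe the inner products of $y$ with the coordinates of $\bar x$ and with the token averages of the monomials of degree $p$. Those functions are linearly independent on the grid, so such a $y$ exists. Call the resulting distribution $P^\circ$. Objects attached to $(P^\circ,1)$ carry the superscript $\circ$. By Euler's identity, $q(v,v)=q_0(v)$ on the subspace $E^\circ=\{(v,v):v\in\R^r\}$.

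\begin{definition}
A sequence $(P_i,\lambda_i,\kappa_i)$ is \emph{admissible} if $\kappa_i\to0$, $\lambda_i\to1$, the inputs are uniformly bounded, $\kappa_i^2\,\E_{P_i}\norm y\to0$, and for each $b\le p+1$ the moments $\E_{P_i}X^{\otimes b}$ and $\E_{P_i}\,y\otimes X^{\otimes b}$ converge to those of $P^\circ$.
\end{definition}

The next four propositions concern an admissible sequence. We suppress the index $i$, and ``eventually'' means for all large $i$. Positive constants $c,C$, and those in $O(\cdot)$, are independent of $i$, $\alpha$ and the iteration number.

\begin{proposition}\label{prop:linear}
Eventually there are matrices $B\in\R^{2d\times r}$, converging to $B^\circ=\big[\begin{smallmatrix}S^{1/2}\\S^{1/2}\end{smallmatrix}\big]$, such that
\[
\cO=\{(B\Omega,0):\ \Omega\in\R^{r\times N},\ \Omega\Omega^\top=I_r\}
\]
consists of critical points of $\phi$. On $\cO$ the matrix $M$ is a constant $M^*$, and $M^*\to S$. The kernel of $H^*=H(M^*)$ is the range $E$ of $B$, and the other eigenvalues of $H^*$ lie in $[\frac12,3]$.

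Let $D(\theta)=\dist(\theta,\cO)$, and let $\pi$ be the nearest-point projection onto $\cO$. There is $\delta_0>0$ such that, for $D(\theta)\le\delta_0$ and $0<\alpha\le\frac15$,
\begin{equation}\label{eq:linear}
\begin{gathered}
\phi(\theta)\ge\phi|_\cO+cD^2,\qquad \norm{\nabla\phi(\theta)}\le CD,\qquad \norm{d\pi(\theta)\nabla\phi(\theta)}\le CD^2,\\
D(\theta-\alpha\nabla\phi(\theta))\le(1-c\alpha)D(\theta).
\end{gathered}
\end{equation}
\end{proposition}

The limits of gradient descent will lie in the part of $\cO$ where the MLP is switched off,
\[
\cS=\{\theta\in\cO:\theta_1=\dots=\theta_m=0\}.
\]
This set is nonempty because $\ell\ge r$.

\begin{proposition}\label{prop:type}
Eventually every $\theta^*\in\cS$ is a critical point of $f$, near which $f(\theta)\ge f(\theta^*)-C\norm{\theta-\theta^*}^{p+1}$. These points are saddles if $q_0$ takes a negative value, and local minimizers if $q_0$ is positive away from $0$.
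\end{proposition}

\begin{definition}
A unit vector $e\in E^\circ$ is a \emph{trap direction} if $q(e)>0$ and $e$ is a nondegenerate local minimizer of $q$ on the unit sphere of $E^\circ$.
\end{definition}

\begin{proposition}\label{prop:trap}
Let $\mathcal E$ be a finite nonempty set of trap directions. There is $\delta>0$ such that eventually the following holds for all $\alpha\in(0,\frac15]$. If some iterate of gradient descent satisfies
\begin{equation}\label{eq:trap}
D(\theta)<\delta,\qquad 0<\norm{\theta_j}<\delta,\qquad \dist\big(\theta_j/\norm{\theta_j},\mathcal E\big)<\delta\qquad\text{for all }j\le m,
\end{equation}
then the iterates converge to a point of $\cS$, and $\|\theta_j^k\|\asymp k^{-1/(p-1)}$ for $j\le m$. The constants in $\asymp$ may depend on the problem and the run.
\end{proposition}

The quartic \eqref{eq:quartic} equals $\frac14+\xi^2+O(\xi^4)$ on the unit circle. So it has the trap directions $\pm(\mathbf e_2,\mathbf e_2)/\sqrt2$, where $\mathbf e_1,\mathbf e_2,\dots$ denote coordinate vectors.

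\begin{proposition}\label{prop:enter}
Let $p=3$ and $r=2$, let $q_0$ be \eqref{eq:quartic}, and let $\mathcal E$ consist of these two directions. Given $\nu$ and $\epsilon$, there are $s\in(0,1]$ and $\alpha_0\in(0,\frac15]$ such that the following holds for $S=\diag(s,1)$. For every admissible sequence and every convergent sequence of step sizes $\alpha_i\in(0,\alpha_0]$, there is a set $\mathcal G$ with $\nu(\mathcal G)\ge1-\epsilon/2$ such that, for each $\theta^0\in\mathcal G$ and each $\delta>0$, eventually some iterate satisfies \eqref{eq:trap}.
\end{proposition}

The propositions are proved in the next four subsections. We first deduce the theorem from them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the reference problem and the number $\alpha_0$ from Proposition~\ref{prop:enter}. We begin by adding a large signal to the labels, which the network can fit but which is invisible to low moments.

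The odd functions on the six-point grid form a space of dimension three. Choose a nonzero $\chi$ in this space that is orthogonal to $z$ and $z^3$. Being odd, it is then orthogonal to all polynomials of degree at most $4$. The functions $z\mapsto\tanh(\beta z)$, $\beta\in\R$, span the space, because the Taylor coefficients of $\tanh$ of orders $1,3,5$ are nonzero. Two of them therefore complete the function $z$ to a basis, and on the grid
\[
\chi(z)=b_0z+b_1\tanh(\beta_1z)+b_2\tanh(\beta_2z).
\]
Obtain $P_\kappa$ from $P^\circ$ by adding $\kappa^{-3/2}\,\mathbf e_1\frac1T\sum_t\chi(\ip{\mathbf e_1}{x_t})$ to the label. Since the coordinates of $X$ are independent, this does not change $\E\,y\otimes X^{\otimes b}$ for $b\le4$. Thus $(P_\kappa,1,\kappa)$ is admissible as $\kappa\to0$.

Define $\hat\theta$ by $\hat\theta_j=(\kappa^{-1/2}b_j\mathbf e_1,\kappa^{-1}\beta_j\mathbf e_1)$ for $j=1,2$ and $\hat\theta_{m+1}=(\kappa^{-1/2}b_0\mathbf e_1,\kappa^{-1}\mathbf e_1)$, with all other parameters zero. Then $\kappa^{-1}F_{\hat\theta}(\kappa X)$ is exactly the added signal. Hence, for small $\kappa$,
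\begin{equation}\label{eq:gap}
f(\hat\theta)<C\kappa^{-2},\qquad \E\norm y^2>c\kappa^{-3}.
\end{equation}

Suppose that for no $\kappa$ does the conclusion hold for all $\alpha\le\alpha_0$ on a neighborhood of $(P_\kappa,1)$. Here we take $\mathcal B$ to be the product of a fixed ball of inputs and a ball of labels. Let $\kappa_i\to0$. We can then choose $(P_i,\lambda_i)$ and $\alpha_i\le\alpha_0$ for which the conclusion fails, with $(P_i,\lambda_i)$ so close to $(P_{\kappa_i},1)$ that the sequence is admissible and \eqref{eq:gap} holds. Pass to a subsequence along which $\alpha_i$ converges.

By Propositions~\ref{prop:trap} and~\ref{prop:enter}, each $\theta^0\in\mathcal G$ eventually has iterates that converge to a point of $\cS$ and satisfy item 3. By Fatou's lemma, this event eventually has probability greater than $1-\epsilon$. Proposition~\ref{prop:type} gives item 1. On $\cS$ we have $f\ge\frac12\E\norm{M^*\bar x-y}^2\ge c\kappa^{-3}$, so \eqref{eq:gap} eventually gives item 2. This contradicts the choice of the sequence.
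\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

Up to an additive constant, $\phi^\circ=\frac12\norm{M-Y}^2+\frac12\norm\theta^2$ with $Y=S+I_r$. If $\theta$ is a critical point and $\theta'$ is arbitrary, expanding the square and using $H(M)\Theta=0$ gives
\begin{equation}\label{eq:identity}
\phi^\circ(\theta')-\phi^\circ(\theta)=\tfrac12\norm{M'-M}^2+\tfrac12\tr\big[(\Theta'-\Theta)^\top H(M)(\Theta'-\Theta)\big]+\tfrac12\norm{\omega'}^2 .
\end{equation}
The points of $\cO^\circ$ have $\Theta=\big[\begin{smallmatrix}Z\\Z\end{smallmatrix}\big]$ with $Z\in\R^{r\times N}$ and $ZZ^\top=S$. There $M=S$ and $R=I_r$. So $H(M)$ has kernel $E^\circ$, its other eigenvalues are $1$ or $2$, and these points are critical.

By \eqref{eq:identity}, the Hessian of $\phi^\circ$ on $\cO^\circ$ is positive semidefinite. Its norm is at most $4$, since $\|\dot M\|^2\le2\|\dot\Theta\|^2$. A direction is in its kernel exactly when $\dot\omega=0$, $\dot\Theta=\big[\begin{smallmatrix}\dot Z\\\dot Z\end{smallmatrix}\big]$ and $\dot ZZ^\top+Z\dot Z^\top=0$. This is the tangent space of $\cO^\circ$.

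Up to a constant, $\phi$ is a polynomial whose coefficients converge to those of $\phi^\circ$. Apply the computation above with $N=r$. On the affine normal space to the $O(r)$-orbit at $B^\circ$, the Hessian is positive definite. The implicit function theorem therefore gives critical points $B\to B^\circ$ of the restriction of $\phi$ to this space. Nearby orbits are transverse to the space and $\phi$ is constant on them, so $B$ is an unrestricted critical point. That is, $H(M^*)B=0$, where $M^*$ is the value of $M$ at $B$.

Return to general $N$. Every point of $\cO$ has $M=M^*$, and so is critical. The matrix $H^*$ vanishes on the $r$-dimensional space $E$, and its other eigenvalues tend to $1$ or $2$. Likewise, the Hessian of $\phi$ vanishes on the tangent space of $\cO$, whose dimension is fixed. By continuity its other eigenvalues eventually lie in $[2c,5]$.

Finally, $\cO$ is the image of $\cO^\circ$ under linear maps tending to the identity, so $\pi\to\pi^\circ$ in $C^2$ on a fixed neighborhood of $\cO^\circ$. With $n=\theta-\pi(\theta)$, Taylor's theorem gives $\nabla\phi(\theta)=\nabla^2\phi(\pi(\theta))\,n+O(D^2)$. The main term is normal to $\cO$, and $d\pi(\theta)$ is within $O(D)$ of the orthogonal projection onto the tangent space. The estimates \eqref{eq:linear} follow. \qed

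\subsection{Proof of Proposition~\ref{prop:type}}

We first record the estimates on $\psi$ that are used here and in the next two proofs. It is important that every error term in \eqref{eq:unit} vanishes with the unit $\theta_j$ itself.

\begin{lemma}\label{lem:expand}
Let $\rho=\max_{j\le m}\norm{\theta_j}$. There are numbers $\eta=\eta_i\to0$ such that, for $D(\theta)\le\delta_0$ and $j\le m$,
\begin{align}
\psi(\theta)&=\mu\textstyle\sum_{j\le m}q(\theta_j)+O\big((\eta+D)\mu\rho^{p+1}+\eta D^2\big),\label{eq:value}\\
\nabla\psi(\theta)&=O(\eta D+\mu\rho^p),\label{eq:grad}\\
\nabla_{\theta_j}f(\theta)&=H^*\theta_j+\mu\nabla q(\theta_j)+O\big(\eta\mu\norm{\theta_j}^p+(D+\mu\rho^p)\norm{\theta_j}\big).\label{eq:unit}
\end{align}
If $p=3$, then $\psi/\mu$ converges in $C^2$ on bounded sets to a polynomial $\Psi$, and $\Psi=\sum_{j\le m}q(\theta_j)$ on $\cO^\circ$.
\end{lemma}

\begin{proof}
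Write $\kappa^{-1}F_\theta(\kappa X)=M\bar x+G$ with $G=G_0+G_1+\dots+G_m$, where
\begin{align*}
G_0&=\sum_{j>m}\frac{a_j}T\sum_{t,t'}\Big(\att^j_{tt'}(\kappa X)-\frac1T\Big)\ip{w_j}{x_{t'}},\\
G_j&=\frac{a_j}T\sum_t\Big(\kappa^{-1}\sigma(\kappa\ip{w_j}{x_t})-\ip{w_j}{x_t}\Big),\qquad1\le j\le m.
\end{align*}
Then $\psi=\sum_{j=0}^m\psi_j+\frac12\E\norm G^2$, with $\psi_j=\E\ip{M\bar x-y}{G_j}$. The attention logits are quadratic in $\omega$, and $\norm\omega\le D$. Hence $\norm G\le C(\kappa^2D^2+\mu\rho^{p+1})$.

Expand each $G_j$ in powers of $X$ through degree $p+1$. The term of degree $b$ carries the factor $\kappa^{b-1}$. The remainder and its first two derivatives in $\theta$ are $O(\kappa^{p+1})$. In $\psi_j$, the polynomial terms involve only moments that stay bounded, and the remainder contributes $O(\kappa^{p+1}(1+\E\norm y))=o(\mu)$.

The expansion of $G_0$ starts in degree $3$, so $\psi_0\to0$ in $C^2$. Since $\psi_0$ and its gradient vanish at $\omega=0$, we get $|\psi_0|\le\eta D^2$ and $\norm{\nabla\psi_0}\le\eta D$.

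For $j\ge1$ the expansion starts in degree $p$. Each of its terms, including the remainder, carries a further factor $\norm{\theta_j}^{p+1}$, or $\norm{\theta_j}^p$ after one differentiation. The moments in the leading term converge, and $\norm{M-S}\le CD+o(1)$. Therefore, with $M$ held fixed in the differentiation,
\[
\psi_j=\mu q(\theta_j)+O\big((\eta+D)\mu\norm{\theta_j}^{p+1}\big),\qquad
\nabla_{\theta_j}\psi_j=\mu\nabla q(\theta_j)+O\big((\eta+D)\mu\norm{\theta_j}^p\big).
\]

The remaining contributions to $\nabla\psi$ come from differentiating $M$ and $\norm G^2$. They are $O(\sup_X\norm G)$, and their components along $\theta_j$, for $j\le m$, are $O(\norm{\theta_j}\sup_X\norm G)$. Also $\nabla_{\theta_j}\phi=H^*\theta_j+O(D\norm{\theta_j})$. Taking $\eta\ge\kappa$ gives \eqref{eq:value}--\eqref{eq:unit}.

If $p=3$, then $\mu=\kappa^2$, and only the terms of degree $3$ survive in the limit of $\psi/\mu$. On $\cO^\circ$ we have $\omega=0$ and $M=S$, which gives the stated value of $\Psi$.
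\end{proof}

Now let $\theta^*\in\cS$, so that $\psi(\theta^*)=0$ and $\rho\le\norm{\theta-\theta^*}$. By \eqref{eq:linear} and \eqref{eq:value}, eventually
\[
f(\theta)-f(\theta^*)\ge cD^2-C\mu\rho^{p+1}
\]
near $\theta^*$. This proves the stated inequality, and shows that $\theta^*$ is critical. Varying only $\omega$ shows that it is not a local maximizer.

Suppose $q_0$ takes a negative value. Since $B\to B^\circ$, there is a unit vector $v\in\R^r$ with $q(Bv)\le-c$ eventually. Write $\theta^*=(B\Omega,0)$. The unit vector $b=\Omega^\top v\in\R^N$ vanishes in its first $m$ coordinates. Let $U_t$ be the rotation in the plane of $\mathbf e_1$ and $b$ with $U_t\mathbf e_1=(\cos t)\mathbf e_1+(\sin t)b$. The curve $(B\Omega U_t,0)$ lies in $\cO$, and has $\theta_1=(\sin t)Bv$ and $\theta_2=\dots=\theta_m=0$. Along it, \eqref{eq:value} gives
\[
f-f(\theta^*)=\mu(\sin t)^{p+1}\big(q(Bv)+O(\eta)\big)<0
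\]
for small $t>0$. So $\theta^*$ is a saddle.

Suppose instead that $q_0>0$ away from $0$. Eventually $q\ge c\norm\cdot^{p+1}$ on $E$. Each $\theta_j$ is within $D$ of $E$, so $q(\theta_j)\ge c\norm{\theta_j}^{p+1}-CD\rho^p$. Near $\theta^*$ it follows that
\[
f-f(\theta^*)\ge cD^2+c\mu\rho^{p+1}-C\mu D\rho^p .
\]
The right side is nonnegative for small $\rho$, by the inequality of arithmetic and geometric means and $2p>p+1$. \qed

\subsection{Proof of Proposition~\ref{prop:trap}}

Since $E\to E^\circ$, an orthogonal change of coordinates on $\R^{2d}$ that tends to the identity lets us assume $E=E^\circ$. Its only effect on \eqref{eq:unit} is to increase $\eta$ by $o(1)$.

Consider one MLP unit, and let $e\in\mathcal E$ be the direction it is close to in \eqref{eq:trap}. Write
\[
\theta_j=z(e+u+n),\qquad z\in\R,\quad u\in E\cap e^\perp,\quad n\in E^\perp .
\]
Let $\gamma=(p+1)q(e)>0$. The projection of $\nabla q(e)$ onto $E$ is $\gamma e$. The compression of $\nabla^2q(e)$ to $E\cap e^\perp$ is $\Lambda+\gamma I$, where $\Lambda\succ0$ is the Hessian of $q$ on the sphere.

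We will choose $\beta$ small, then $\delta$ much smaller than $\beta^2$, and then $i$ so large that $\eta\le\beta^2$. The constants below do not depend on $\beta$ or $\delta$. Put
\[
h=\alpha\mu z^{p-1},\qquad \zeta=\alpha\Big(D+\mu\sum_{j\le m}z_j^p\Big),\qquad V=\sum_{j\le m}z_j+c_0D,
\]
where $c_0>0$ is a small constant fixed below. Number the iterates from the one that satisfies \eqref{eq:trap}. At that iterate $V$, $\norm u$ and $\norm n$ are $O(\delta)$. We prove by induction that, for every unit,
\begin{equation}\label{eq:induct}
z>0,\qquad \norm u\le\beta,\qquad\norm n\le\beta^2,\qquad V\le V^0 .
\end{equation}

Assume that \eqref{eq:induct} holds up to the current step. Then $D\le C\delta$ and $h+\zeta\le C\alpha\delta$. By \eqref{eq:unit}, the next iterate satisfies
\[
\theta_j^+/z=e+u+(I-\alpha H^*)n-h\big(\nabla q(e)+\nabla^2q(e)u\big)+O(h\beta^2+\zeta).
\]
The component along $e$ gives
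\begin{equation}\label{eq:z}
z^+/z=1-h(\gamma+O(\beta))+O(\zeta),
\end{equation}
so $z^+>0$. The component in $E\cap e^\perp$ is $u-h(\Lambda+\gamma I)u+O(h\beta^2+\zeta)$. When we divide it by \eqref{eq:z}, the terms $h\gamma u$ cancel. Treating the component in $E^\perp$ in the same way, we obtain
\begin{align}
\norm{u^+}&\le(1-ch)\norm u+C(h\beta^2+\zeta),\label{eq:u}\\
\norm{n^+}&\le(1-\alpha/2)\norm n+C(h+\zeta).\label{eq:n}
\end{align}

Let $J=\alpha\mu\sum_jz_j^p$, so that $\zeta=\alpha D+J$. From \eqref{eq:z}, \eqref{eq:linear} and \eqref{eq:grad},
\[
\sum_jz_j^+\le\sum_jz_j-cJ+C\delta\zeta,\qquad D^+\le(1-c\alpha)D+CJ .
\]
Fix $c_0$ so small that $c_0C\le c/2$ in these two inequalities. For small $\delta$ they combine to give $V^+\le V-c\zeta$. Thus $V$ decreases, and
\begin{equation}\label{eq:sum}
\sum_k\zeta^k\le CV^0\le C\delta,
\end{equation}
where the sum runs over the steps taken so far. Iterating \eqref{eq:n}, with $h+\zeta\le C\alpha\delta$, gives $\norm{n^+}\le C\delta\le\beta^2$. Iterating \eqref{eq:u}, with \eqref{eq:sum}, gives $\norm{u^+}\le C\beta^2+C\delta\le\beta$. This closes the induction.

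The bound \eqref{eq:sum} now holds for the infinite sum. Hence $D\to0$ and every $z_j\to0$. By \eqref{eq:linear} and \eqref{eq:grad}, the $k$th step has length $O(\zeta^k)$. So the iterates converge, and their limit lies in $\cS$. Finally, \eqref{eq:z} gives
\[
(z^+)^{1-p}=(1+O(\zeta))\,z^{1-p}+(p-1)\alpha\mu(\gamma+O(\beta)).
\]
Together with \eqref{eq:sum}, this shows that $z^{1-p}\asymp k$. \qed

\subsection{Proof of Proposition~\ref{prop:enter}}

\paragraph{The fast phase.}
Let $\mathcal K$ be a ball centered at the origin with $\nu(\mathcal K)\ge1-\epsilon/4$. We study $\phi^\circ=\frac12\norm{M-Y}^2+\frac12\norm\theta^2$. Choose $b$ larger than its supremum over $\theta\in\mathcal K$ and $s\in(0,1]$. The open set $\mathcal X=\{\phi^\circ<b\}$ lies in the ball of radius $\sqrt{2b}$. Let $L$ bound the Hessian of $\phi^\circ$ on the ball of twice that radius, for all $s$, and put $\alpha_0=\min(\frac15,\frac1{2L})$.

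Let $\alpha\le\alpha_0$. Since $\nabla\phi^\circ(0)=0$, a step from $\mathcal X$ stays in the larger ball, and so decreases $\phi^\circ$ by at least $\frac\alpha2\norm{\nabla\phi^\circ}^2$. Thus the gradient map sends $\mathcal X$ into itself, with invertible Jacobian. We also allow $\alpha=0$, by which we mean the gradient flow and its time-one map. By Theorem~\ref{thm:loj}, every orbit in $\mathcal X$ converges to a critical point.

Every critical point outside $\cO^\circ$ is a strict saddle. To see this, suppose first that $H(M)\succeq0$. Then \eqref{eq:identity} shows that the point is a global minimizer. The same identity, based at a point of $\cO^\circ$, shows that all global minimizers lie in $\cO^\circ$.

Otherwise, choose $v$ with $v^\top H(M)v<0$. Let $A$ and $W$ have columns $a_j$ and $w_j$. The critical point equations give $A(I+W^\top W)=YW$ and $W=R^\top A$. Since $Y$ has rank $2<N$, there is a unit vector $g\in\R^N$ with $Ag=Wg=0$. The direction $\dot\Theta=vg^\top$ has $\dot M=0$, so it has negative curvature by \eqref{eq:identity}.

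By Theorem~\ref{thm:avoid}, almost every orbit from $\mathcal K$ therefore converges to a point $\bar\theta=(B^\circ\Omega,0)$ of $\cO^\circ$. The dynamics commute with $O(N)$, which acts transitively on $\cO^\circ$. Hence, if $\theta^0$ is uniform on $\mathcal K$, then $\Omega$ is uniform among the $2\times N$ matrices with orthonormal rows. This law depends on neither $s$ nor $\alpha$.

\paragraph{The slow flow.}
Let $\Phi_\tau$ be the Riemannian gradient flow of $\Psi$ on $\cO^\circ$. We use the coordinate $Z=S^{1/2}\Omega$, with columns $(\xi_j,z_j)$, so that $\Psi=\sum_{j\le m}q_0(\xi_j,z_j)$. The normal space to $\{ZZ^\top=S\}$ consists of the matrices $\Gamma Z$ with $\Gamma$ symmetric. After a constant rescaling of time, the flow is therefore
\[
\dot Z=-\nabla\Psi+\Gamma Z,\qquad \Gamma S+S\Gamma=(\nabla\Psi)Z^\top+Z(\nabla\Psi)^\top .
\]
With $u_j=\xi_j/z_j$ and sums over $j\le m$, this gives
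\[
\Gamma_{11}=\frac1s\sum z_j^4u_j^2(3-u_j^2),\qquad
\Gamma_{22}=\sum z_j^4(1+3u_j^2),\qquad
\Gamma_{12}=\frac1{1+s}\sum z_j^4u_j(4+2u_j^2),
\]
and, for $j\le m$,
\begin{align}
\dot u_j&=-2z_j^2u_j(1-2u_j^2)+(\Gamma_{11}-\Gamma_{22})u_j+\Gamma_{12}(1-u_j^2),\notag\\
\dot z_j/z_j&=-z_j^2(1+3u_j^2)+\Gamma_{12}u_j+\Gamma_{22}.\label{eq:logz}
\end{align}
Let $U=\max_{j\le m}|u_j|$. While $U\le\frac12$, we have $\Gamma_{11},\Gamma_{22}\ge0$ and $|\Gamma_{12}|\le4U\Gamma_{22}$. So, for almost every such time,
\begin{equation}\label{eq:slope}
\tfrac{d}{d\tau}|u_j|\le-z_j^2|u_j|+4U\tr\Gamma .
\end{equation}
During this time the right side of \eqref{eq:logz} is bounded, so no $z_j$ reaches zero.

The value channels control the integral of $\tr\Gamma$. Let $Z'$ consist of the last $\ell$ columns of $Z$. Since $\dot Z'=\Gamma Z'$,
\[
\tfrac d{d\tau}\log\det(Z'Z'^\top)=2\tr\Gamma,\qquad\text{while}\qquad Z'Z'^\top\preceq S .
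\]
Let $\Delta=\det(\Omega'\Omega'^\top)$, where $\Omega'$ consists of the last $\ell$ columns of the initial $\Omega$. If $\Delta>0$, it follows that $\int_0^\tau\tr\Gamma\le\frac12\log(1/\Delta)$. Gronwall's inequality in \eqref{eq:slope} then gives $U(\tau)\le U(0)\Delta^{-2}$.

Call $\Omega$ \emph{good} if $\Omega_{2j}\ne0$ for all $j\le m$ and
\[
U(0)=\sqrt s\,\max_{j\le m}|\Omega_{1j}/\Omega_{2j}|<\Delta^2/2 .
\]
For good $\Omega$, the bound $U<\frac12$ persists for all time, and all entries of $\Gamma$ are integrable on $[0,\infty)$. In particular $z_j^4\le\Gamma_{22}$ is integrable. Its derivative is bounded, so $z_j\to0$. Equation \eqref{eq:logz} then forces $\int_0^\infty z_j^2=\infty$, and \eqref{eq:slope} gives $u_j\to0$. Thus, along $\Phi_\tau(\bar\theta)$, each MLP unit is nonzero, tends to zero, and has a direction that tends to $\mathcal E$.

For uniform $\Omega$ we have $\Omega_{2j}\ne0$ and, because $\ell\ge2$, also $\Delta>0$ almost surely. The probability that $\Omega$ is good therefore tends to $1$ as $s\to0$. By absolute continuity, subsets of $\mathcal K$ of small enough volume have $\nu$-measure at most $\epsilon/4$. So we can fix $s$ such that, for every $\alpha\in[0,\alpha_0]$, the points of $\mathcal K$ that lead to a good $\Omega$ have $\nu$-measure at least $1-\epsilon/2$. Let $\mathcal G$ be this set for $\alpha=\lim\alpha_i$.

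\paragraph{The iterates follow the slow flow.}
Fix $\theta^0\in\mathcal G$, with limit $\bar\theta$, and fix $\delta>0$. Since $\cO\to\cO^\circ$, we can choose $\tau$ and a ball around $\Phi_\tau(\bar\theta)$ all of whose points eventually satisfy \eqref{eq:trap}. It remains to show that some iterate eventually lies in this ball.

Let $\delta'>0$ be small. By Lemma~\ref{lem:expand}, $\nabla f\to\nabla\phi^\circ$ uniformly on bounded sets. Hence eventually some iterate is within $\delta'$ of $\bar\theta$. This follows by continuity if $\lim\alpha_i>0$, and by the convergence of Euler's method if $\lim\alpha_i=0$. Number the iterates from that one, and write $D_k=D(\theta^k)$ and $\alpha=\alpha_i$.

Since $\norm{\nabla\psi}\le C\mu$, the contraction in \eqref{eq:linear} gives $D_k\le2\delta'(1-c\alpha)^k+C\mu$. For $K=\lfloor\tau/(\alpha\mu)\rfloor$ we therefore have
\begin{equation}\label{eq:errors}
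\sum_{k<K}\alpha(D_k^2+\mu^2)\le C\delta'^2+C\tau\mu .
\end{equation}
Let $\pi_k=\pi(\theta^k)$. Taylor's theorem, \eqref{eq:linear} and the $C^2$ bound on $\psi/\mu$ give
\[
\pi_{k+1}=\pi_k-\alpha\mu\;d\pi(\pi_k)\,\nabla(\psi/\mu)(\pi_k)+O\big(\alpha(D_k^2+\mu^2)\big).
\]
Near $\cO^\circ$, the vector fields $d\pi\,\nabla(\psi/\mu)$ converge uniformly to $d\pi^\circ\,\nabla\Psi$. This field is Lipschitz, and on $\cO^\circ$ it is the Riemannian gradient of $\Psi$. The points $\pi_k$ thus form an Euler scheme for $\Phi$, with step $\alpha\mu\to0$, a vanishing error in the vector field, and total additional error bounded by a constant times \eqref{eq:errors}. The discrete Gronwall inequality yields
\[
\|\theta^K-\Phi_\tau(\bar\theta)\|\le C_\tau\delta'+o(1),
\]
where $C_\tau$ does not depend on $\delta'$. Choosing $\delta'$ small completes the proof. \qed

\subsection{Further consequences}

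Only Proposition~\ref{prop:enter} used a particular activation or a particular form. The other three propositions show that every form occurs stably.

\begin{theorem}\label{thm:universal}
Let $\sigma$ satisfy \eqref{eq:sigma}, let $m\ge1$, and let $q_0$ be any form of degree $p+1$ in $r\le\min(d,\ell)$ variables. On an open set of problems, the loss has a compact manifold $\cS$ of critical points with positive semidefinite Hessians, such that:
\begin{enumerate}
\item If $q_0$ is positive away from $0$, these points are local minimizers. If $q_0$ takes a negative value, they are saddles.
\item If $q_0$ has a nondegenerate local minimum with positive value on the unit sphere, then for every sufficiently small step size, gradient descent converges to points of $\cS$ from a nonempty open set, with $\|\theta_j^k\|\asymp k^{-1/(p-1)}$ for $j\le m$.
\end{enumerate}
\end{theorem}

\begin{proof}
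Take $S=I_r$. The set \eqref{eq:trap} is open. It is nonempty, since it contains small perturbations of points of $\cS$. By Propositions~\ref{prop:type} and~\ref{prop:trap}, the conclusions hold eventually along every admissible sequence. If for each $\kappa$ they failed arbitrarily close to $(P^\circ,1)$, the failures would form an admissible sequence, a contradiction.
\end{proof}

\begin{corollary}\label{cor:any}
Let $\sigma$ be any nonlinear analytic activation with $\sigma(0)=0$ and $\sigma'(0)=1$, and let $d,\ell\ge2$ and $m\ge1$. On an open set of problems, gradient descent with any sufficiently small step size and a nondegenerate Gaussian initialization converges to a saddle with positive probability.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:universal} to $q_0=z^{p+1}+(p+1)\xi^2z^{p-1}-\xi^{p+1}$. It is negative at $(\xi,z)=(1,0)$. On the unit circle near $(0,1)$ it equals $1+\frac{p+1}2\xi^2+O(|\xi|^3)$.
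\end{proof}

\begin{remark}
For $\tanh$, take $q_0(v)=\sum_{i,j}q_{ij}v_i^2v_j^2$. This is the example of Murty and Kabadi \cite{mk} with which \cite{lsjr} ends. The points of $\cS$ are then local minimizers if $(q_{ij})$ is strictly copositive, and saddles if it is not copositive. Both conclusions hold on an open set of data.
\end{remark}

Finally, the usual symmetries of the block are changes of basis inside a head, permutations of heads, and signed permutations of MLP units. All of them preserve the unordered list of the products $\sum_{j\in\text{head}}a_jw_j^\top$.

\begin{corollary}
If there are at least two heads, the saddles $\theta^*$ in Theorem~\ref{thm:main} are not isolated modulo these symmetries.
\end{corollary}

\begin{proof}
Every point of $\cS$ is a saddle, and $\cS$ is invariant under the rotations in $SO(\ell)$ that mix all value channels. Since $B$ is close to $B^\circ$, both of its blocks have rank $2$. So the product of the first head determines $\sum_{j\in\text{head }1}\Omega_{1j}^2$. This analytic function takes the values $0$ and $1$ on each $SO(\ell)$-orbit. Orbits are connected, so it is constant on no neighborhood of $\theta^*$ in $\cS$. Every such neighborhood therefore contains infinitely many inequivalent saddles.
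\end{proof}

\section{Conclusion}\label{sec:conclusion}

The passage from ``gradient descent avoids strict saddles'' to ``gradient descent converges to minimizers'' cannot be justified by the randomness of the data. An architecture can force its own Hessian to be degenerate, in directions that are not symmetries of the loss. The resulting saddles can attract nearly every run, and their loss can be far from optimal. A general convergence theorem for neural networks must therefore use the structure of the network.

The scope of the result should be kept in mind. The data are constructed, with small inputs, and we do not claim that they are typical of practice. The mechanism needs the two branches to agree to first order. This is why we use a parallel block, mean pooling, a single decay coefficient and an activation of unit slope. If $\sigma'(0)=\gamma$, the zero eigenvalues in the block of an idle MLP unit become $\lambda(1-|\gamma|)$. In particular, Corollary~\ref{cor:any} covers GELU and SiLU only when the MLP branch is multiplied by $2$. We do not know whether some other mechanism produces attracting saddles for these activations at their usual scale, or in sequential blocks with normalization.

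The same observation suggests a remedy. Giving each parameter its own generic decay coefficient removes all degenerate critical points \cite{bcl}, but it also destroys the symmetries of the network. It would be useful to know whether one generic coefficient per weight matrix, together with generic data, is enough for gradient descent to converge to minimizers.

The effect of sampling noise is also open. The minibatch gradient of an MLP unit vanishes when the unit does, so this noise gives no additive push along the escape direction. We expect that the trap persists for stochastic gradient descent with sufficiently fast decaying step sizes, but we have not proved it.

\begin{small}
\begin{thebibliography}{99}

\bibitem{ama} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 16(2):531--547, 2005.

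\bibitem{amg} E. M. Achour, F. Malgouyres, and S. Gerchinovitz. The loss landscape of deep linear neural networks: a second-order analysis. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem{ag} A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. In \emph{COLT}, 2016.

\bibitem{bd} F. Benning and S. Dereich. In almost all shallow analytic neural network optimization landscapes, efficient minimizers have strongly convex neighborhoods. arXiv:2504.08867, 2025.

\bibitem{bcl} N. Bottman, Y. Cooper, and A. Lerario. How regularization affects the geometry of loss functions. arXiv:2307.15744, 2023.

\bibitem{bm} S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Mathematical Programming}, 95:329--357, 2003.

\bibitem{cjw} P. Chen, R. Jiang, and P. Wang. A complete loss landscape analysis of regularized deep matrix factorization. arXiv:2506.20344, 2025.

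\bibitem{palm} A. Chowdhery et al. PaLM: Scaling language modeling with Pathways. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem{cooper} Y. Cooper. The critical locus of overparameterized neural networks. arXiv:2005.04210, 2020.

\bibitem{vit} M. Dehghani et al. Scaling vision transformers to 22 billion parameters. In \emph{ICML}, 2023.

\bibitem{du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In \emph{NeurIPS}, 2017.

\bibitem{fenichel} N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. \emph{Journal of Differential Equations}, 31:53--98, 1979.

\bibitem{fa} K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}, 13(3):317--327, 2000.

\bibitem{hn} N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Annals of Statistics}, 44(6):2726--2755, 2016.

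\bibitem{kawaguchi} K. Kawaguchi. Deep learning without poor local minima. In \emph{NeurIPS}, 2016.

\bibitem{kavo} S. Kobayashi, Y. Akram, and J. von Oswald. Weight decay induces low-rank attention layers. In \emph{NeurIPS}, 2024.

\bibitem{lppsjr} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176:311--337, 2019.

\bibitem{lsjr} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.

\bibitem{lwa} Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. In \emph{ICLR}, 2022.

\bibitem{mbg} H. Maennel, O. Bousquet, and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

\bibitem{mk} K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Mathematical Programming}, 39:117--129, 1987.

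\bibitem{mb1} A.-A. Mu\c{s}at and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

\bibitem{mb2} A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

\bibitem{pp} I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. In \emph{ITCS}, 2017.

\bibitem{rfp} B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52(3):471--501, 2010.

\bibitem{weinberg} S. Weinberg. Approximate symmetries and pseudo-Goldstone bosons. \emph{Physical Review Letters}, 29:1698--1701, 1972.

\end{thebibliography}
\end{small}

\end{document}
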